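# Analog Gradient Aggregation With a Quality-Aware Learning Rate: A Short Proof of Linear Convergence to a Target Accuracy

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article gives a short proof of the convergence theorem of Guo, Liu, and Lau for analog gradient aggregation (AGA). The setting consists of smooth and strongly convex objectives, an optimized transceiver, and a learning rate proportional to the exact transmission quality. If the mean gradient energy is bounded above and the channel gains of the preceding rounds are bounded below, the expected optimality gap decays linearly until it reaches a prescribed accuracy. The original proof combines a contraction lemma with a second lemma that bounds the transmission quality from below. We use neither lemma. The learning rate is the vertex of a parabola in the descent inequality, so it can be replaced there by a constant. One chain of four inequalities then yields the theorem with its original constant. The resulting bound also covers the rounds after the target accuracy has been reached.**

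***Index Terms*—Convergence analysis, federated learning (FL), learning rate, over-the-air transmission, stochastic gradient descent (SGD).**

## I. Introduction

FEDERATED learning (FL) trains a common model from data that stay on the clients. With analog gradient aggregation (AGA), the clients transmit their gradients simultaneously, and the wireless channel adds them. The server receives a noisy gradient whose quality depends on both the channels and the current model.

In [1], Guo, Liu, and Lau set the learning rate to $\zeta_t/L$. Here $L$ is the smoothness constant, and $\zeta_t$ is the fraction of the expected received energy that belongs to the true gradient. Their main result [1, Th. 1] is a linear rate down to any accuracy $\delta_0>0$, for smooth and strongly convex objectives under gradient and channel bounds. Its proof first derives a contraction factor that depends on $\zeta_t$ [1, Lemma 2]. It then bounds $\zeta_t$ from below for as long as the gap is at least $\delta_0$ [1, Lemma 3].

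Related learning rates have been studied for stochastic gradient descent (SGD). In [2], a ratio of this type is obtained by minimizing the expected loss after one step on a quadratic model. In [3], a coordinatewise version is derived as a mean-square-optimal gain, and an $\mathcal O(1/t)$ rate is proved for smooth and strongly convex objectives under a variance bound. The short linear-rate analyses in [4] and [5] assume a strong growth condition, which is itself a lower bound on the signal fraction. For a constant learning rate and bounded variance, the standard analysis gives a geometric term plus an additive noise floor [6, Th. 4.6], [7, Appendix C]. None of these statements is the theorem of [1], and the proof in [1] is the only earlier one known to us.

The contributions of this article are as follows.

1) *No Lower Bound on the Transmission Quality:* We eliminate $\zeta_t$ immediately after applying smoothness. What remains is a linear recursion with constant coefficients, valid on both sides of the threshold $\delta_0$. The device is the familiar comparison of exact line search with a fixed step, as in the remark following [8, Th. 1], and the recursion is the standard one for a fixed step [7, Appendix C]. Our observation is that the two together give exactly the rate of [1], with no additive floor.

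2) *The Full Theorem With Explicit Hypotheses:* The gradient energy needs to be bounded only in expectation. We show that such a bound always exists under the standing assumptions. We also show that the channel bound cannot refer to the current round alone.

Sections II and III describe the learning model and the AGA solution. Section IV contains the theorem and its complete proof. Section V compares them with [1], and Section VI concludes. The appendices support Section V and are not needed for the theorem.

## II. Learning Model and Basic Assumptions

### A. Federated Learning Model

There are $K$ clients with differentiable objectives $f_k:\mathbb R^B\to\mathbb R$ and weights $d_k>0$ that sum to one. The server minimizes $f=\sum_k d_kf_k$, starting from a fixed point $\mathbf w_1$. In round $t$, the local and global gradients are $\mathbf g_{k,t}=\nabla f_k(\mathbf w_t)$ and $\mathbf g_t=\sum_k d_k\mathbf g_{k,t}$. All norms are Euclidean.

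### B. Basic Assumptions

Let $0<\mu\le L$. As in [1], the following inequalities hold for all $k$, $\mathbf w$, and $\bar{\mathbf w}$.

*Assumption 1 ($L$-Smoothness):*

$$f_k(\mathbf w)\le f_k(\bar{\mathbf w})+\nabla f_k(\bar{\mathbf w})^T(\mathbf w-\bar{\mathbf w})+\frac L2\|\mathbf w-\bar{\mathbf w}\|^2. \tag{1}$$

*Assumption 2 ($\mu$-Strong Convexity):*

$$f_k(\mathbf w)\ge f_k(\bar{\mathbf w})+\nabla f_k(\bar{\mathbf w})^T(\mathbf w-\bar{\mathbf w})+\frac \mu2\|\mathbf w-\bar{\mathbf w}\|^2. \tag{2}$$

Averaging with the weights $d_k$ shows that $f$ also satisfies (1) and (2). Let $\mathbf w^*$ be its minimizer and $f^*=f(\mathbf w^*)$. Minimizing both sides of (2) for $f$ over $\mathbf w$ gives the Polyak–Łojasiewicz inequality (see, e.g., [8])

$$\|\mathbf g_t\|^2\ge 2\mu\big(f(\mathbf w_t)-f^*\big). \tag{3}$$

## III. Analog Gradient Aggregation Solution

This section recalls the scheme of [1]. As in that work, the channel vectors $\mathbf h_{k,t}\in\mathbb C^M$ are treated as given, and expectations are taken over the receiver noise.

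### A. Gradient Estimation

Let $P>0$ be the power budget and $\sigma_0^2>0$ the noise variance. The server obtains

$$\hat{\mathbf g}_t=\mathbf g_t+\hat{\mathbf u}_t,\qquad \hat{\mathbf u}_t\sim\mathcal N\Big(\mathbf 0,\frac{\sigma_0^2}{2\alpha_t}\mathbf I_B\Big)\ \text{ given the past,} \tag{4}$$

where $\alpha_t$ is the largest scaling factor that the power budget permits:

$$\alpha_t=\max_{\mathbf v\in\mathbb V}\ \min_k\ \frac{P|\mathbf v^H\mathbf h_{k,t}|^2}{d_k^2\|\mathbf g_{k,t}\|^2}. \tag{5}$$

The set $\mathbb V$ is the unit sphere of $\mathbb C^M$ for beamforming, or the set of one-hot vectors for selection combining. A client with zero gradient contributes $+\infty$ to the minimum.

Define the gradient energy and the channel gain by

$$C_t=\sum_k d_k^2\|\mathbf g_{k,t}\|^2,\qquad \gamma_t=\max_{\mathbf v\in\mathbb V}\min_k|\mathbf v^H\mathbf h_{k,t}|^2.$$

We assume $\gamma_t>0$ throughout, so that channel inversion is possible. Every denominator in (5) is at most $C_t$, and hence

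$$\frac1{\alpha_t}\le\frac{C_t}{P\gamma_t}. \tag{6}$$

### B. Model Update

Write the expected optimality gap, signal energy, and noise energy as

$$\Delta_t=\mathbb E[f(\mathbf w_t)]-f^*,\qquad G_t=\mathbb E\big[\|\mathbf g_t\|^2\big],\qquad N_t=\mathbb E\Big[\frac{B\sigma_0^2}{2\alpha_t}\Big].$$

All three are finite when $\mathbb E[C_t]$ is finite, by (3), (6), and $\|\mathbf g_t\|^2\le KC_t$. The update in [1, (12), (30), (31)] is

$$\mathbf w_{t+1}=\mathbf w_t-\frac{\zeta_t}{L}\hat{\mathbf g}_t,\qquad \zeta_t=\frac{G_t}{G_t+N_t}, \tag{7}$$

where we set $\zeta_t=0$ if $G_t=N_t=0$.

## IV. Convergence Analysis

*Theorem 1 (Linear Convergence to a Target Accuracy):* Let Assumptions 1 and 2 hold, and let the model follow (4), (5), and (7). Fix $t\ge1$ and $\delta_0>0$. Suppose that $\mathbb E[C_i]\le C_0$ and $\gamma_i\ge\gamma_0>0$ for all $i<t$, and put

$$\zeta_0=\frac{2\mu}{2\mu+\dfrac{C_0B\sigma_0^2}{2\delta_0P\gamma_0}},\qquad q=1-\frac\mu L\zeta_0. \tag{8}$$

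Then

$$\Delta_t\le\max\big\{q^{t-1}\Delta_1,\ q\delta_0\big\}. \tag{9}$$

In particular, if $\Delta_t\ge\delta_0$, then

$$\Delta_t\le\Big(1-\frac\mu L\zeta_0\Big)^{t-1}\Delta_1. \tag{10}$$

*Proof:* For every $i<t$,

$$
\begin{aligned}
\Delta_{i+1}
&\overset{(a)}{\le}\Delta_i-\frac1{2L}\big[2\zeta_iG_i-\zeta_i^2(G_i+N_i)\big]\\
&\overset{(b)}{\le}\Delta_i-\frac1{2L}\big[2\zeta_0G_i-\zeta_0^2(G_i+N_i)\big]\\
&\overset{(c)}{\le}\Big[1-\frac\mu L\zeta_0(2-\zeta_0)\Big]\Delta_i+\frac\mu L\zeta_0(1-\zeta_0)\,\delta_0\\
&\overset{(d)}{\le}q\max\{\Delta_i,\delta_0\}.
\end{aligned} \tag{11}
$$

- Step (a) is the expectation of (1) for $f$, since (4) gives $\mathbb E[\mathbf g_i^T\hat{\mathbf g}_i]=G_i$ and $\mathbb E[\|\hat{\mathbf g}_i\|^2]=G_i+N_i$.
- Step (b) holds because $\zeta_i$ maximizes $z\mapsto 2zG_i-z^2(G_i+N_i)$.
- Step (c) substitutes $G_i\ge2\mu\Delta_i$ from (3), and $\zeta_0N_i\le\zeta_0C_0B\sigma_0^2/(2P\gamma_0)=2\mu(1-\zeta_0)\delta_0$ from (6) and (8).
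- Step (d) holds because the two coefficients sum to $q$ and are nonnegative, as $0<\zeta_0\le1$ and $\mu\le L$.

Since $0\le q<1$, iterating (11) gives (9). Since $q\delta_0<\delta_0$, (10) follows. ∎

## V. Comparisons and Discussions

### A. Recovery of the Original Theorem

Inequality (10) is the conclusion [1, (35)]. Two points connect the hypotheses.

*1) Gradient Bound:* The hypothesis in [1] is $C_i\le C_0$, which implies $\mathbb E[C_i]\le C_0$. The weaker form is the useful one, as the next statement shows. The underlying conflict between bounded gradients and strong convexity is known [9].

*Proposition 1 (Size of the Gradient Energy):* Let Assumptions 1 and 2 hold, let the model follow (4), (5), and (7) with all $\gamma_t>0$, and write $f_k^*=\min f_k$. Then, for every $t$,

$$\mathbb E[C_t]\le 2L\Big(f(\mathbf w_1)-\sum_kd_kf_k^*\Big). \tag{12}$$

In contrast, if $\mathbf w_1\ne\mathbf w^*$, no constant bounds $C_2$ almost surely.

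*Proof:* See Appendix A. ∎

*2) Channel Bound:* The constant printed in [1, Th. 1] is (8) with the single-antenna gain $\min_k|h_{k,t}|^2$ in place of $\gamma_0$. The proof there takes the minimum over the rounds, so this gain is to be understood at its worst round. Under the mean gradient bound, using only the gain of round $t$ would make (10) false, as Appendix B shows.

Both choices of $\mathbb V$ contain all one-hot vectors. Thus $\gamma_i\ge\min_k|h_{k,i}|^2$ for whichever antenna the scalar gain refers to, with equality when $M=1$. The worst-round gain of [1] is therefore an admissible $\gamma_0$, and (10) recovers the original theorem with the same constant. If the infimum over all rounds is zero, the original bound reduces to $\Delta_t\le\Delta_1$, while Theorem 1 still applies for each $t\ge2$ with $\gamma_0=\min_{i<t}\gamma_i$.

### B. Comparison of the Proofs

Both proofs are elementary, and both start from smoothness, (3), and (6). Table I lists the remaining work. It counts logical steps that stay in the argument of [1] even when that argument is written as tersely as possible.

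TABLE I
STEPS REQUIRED BY THE TWO PROOFS

| Step | Proof in [1] | Section IV |
|---|---|---|
| Treatment of $\zeta_i$ | Prove $\zeta_i\ge\zeta_0$ above the threshold | Replace it, as the vertex of a parabola |
| Uses of (3) | Two: for the contraction and for $G_i\ge2\mu\delta_0$ | One |
| Monotonicity of $\Delta_i$ | Carries $\Delta_t\ge\delta_0$ back to earlier rounds | Not used |
| Monotonicity of $G/(G+N)$ | Used in both variables | Not used |
| Recursion | Varying factors, bounded afterward | Constant coefficients, valid for any gap |

The route of [1] passes through the trajectory twice. It first controls the gap in terms of the quality, and then controls the quality in terms of the gap. Adapting the strong growth analyses [4], [5] would likewise require a lower bound on the quality. Step (b) removes this dependence, because it is valid whether $\zeta_i$ lies above or below $\zeta_0$.

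### C. Role of the Adaptive Learning Rate

With the constant learning rate $\zeta_0/L$, the chain (11) simply starts at its second line. That rate therefore also satisfies (9), provided that the gradient and channel bounds hold along its own iterates. What (7) adds is that a single run satisfies (9) for all $\delta_0>0$ simultaneously.

Like [1, Th. 1], Theorem 1 concerns the exact ratio $\zeta_t$. It makes no claim about the estimated ratio or the switching rule in [1, (36), (37)].

## VI. Conclusion

For smooth and strongly convex objectives, with bounded mean gradient energy and channel gains bounded below, the linear rate of [1] follows from one comparison with a constant learning rate. No lower bound on the transmission quality and no monotonicity of the gap are required. The rate constant is unchanged, and the bound (9) continues to hold after the target accuracy is reached.

## Appendix A
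## Proof of Proposition 1

Apply (1) with $\bar{\mathbf w}=\mathbf w_t$ and $\mathbf w=\mathbf w_t-\mathbf g_{k,t}/L$. This gives $\|\mathbf g_{k,t}\|^2\le2L(f_k(\mathbf w_t)-f_k^*)$. Since $d_k^2\le d_k$,

$$\mathbb E[C_t]\le2L\Big(\Delta_t+f^*-\sum_kd_kf_k^*\Big). \tag{13}$$

Suppose that $\Delta_t\le\Delta_1$. Then $\mathbb E[C_t]$ is finite, so step (a) of (11) is valid in round $t$. Its bracket equals $\zeta_tG_t\ge0$, which gives $\Delta_{t+1}\le\Delta_1$. By induction, $\Delta_t\le\Delta_1$ for all $t$, and (13) yields (12).

If $\mathbf w_1\ne\mathbf w^*$, then $\mathbf g_1\ne\mathbf 0$, so $0<\alpha_1<\infty$ and $\zeta_1>0$. Hence $\mathbf w_2$ is a nondegenerate Gaussian vector. By (3) and (2),

$$KC_2\ge\|\mathbf g_2\|^2\ge2\mu\big(f(\mathbf w_2)-f^*\big)\ge\mu^2\|\mathbf w_2-\mathbf w^*\|^2.$$

The right-hand side exceeds any constant with positive probability.

## Appendix B
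## Dependence on the Earlier Channel Gains

Take $K=M=B=1$, $f(w)=w^2/2$, $\mu=L=1$, $w_1=1$, and $\sigma_0^2=2P$. Let $\gamma_1=1$ and $\gamma_t=6$ for $t\ge2$. By (12), $C_0=1$ bounds $\mathbb E[C_t]$ in every round.

Here $G_1=N_1=1$, so $\zeta_1=1/2$ and $w_2=(1-\hat u_1)/2$ with $\hat u_1\sim\mathcal N(0,1)$. Consequently, $\Delta_1=1/2$ and $\Delta_2=1/4$.

Set $t=2$ and $\delta_0=1/4$, so that $\Delta_2\ge\delta_0$. Using the current gain $\gamma_2=6$ in (8) would give $\zeta_0=3/4$. Inequality (10) would then read $1/4\le1/8$, which is false.
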